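\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm, algorithmic}
\usepackage{tikz}
\usetikzlibrary{positioning, arrows.meta, shapes.geometric}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Diffusing without Wandering:\\ Strongly Local Convex Flows in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local clustering methods spread mass from a few seeds and read a cluster off the result, without looking at the rest of the graph.
Quadratic diffusions such as PageRank can now be computed in time almost linear in the seed mass, but their guarantees lose a square root in conductance.
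Nonlinear diffusions reduce or remove this loss, but their known local algorithms are polynomially slower.
We introduce \emph{Tolled Adaptive Reward Shaping} (TARS), a deterministic algorithm for flow diffusion with arbitrary convex, polynomially bounded edge costs.
For seed mass $N$, it reaches any inverse-polynomial accuracy in time $N^{1+o(1)}$, whatever the size or conductance of the graph.
This gives almost-linear strongly local algorithms for $\ell_p$-norm flow diffusion at every fixed $p\in(1,\infty)$ and for hypergraph diffusions of bounded rank.
It also lowers the cost of exact local cut improvement from $\tilde O(N^{3/2})$ to $N^{1+o(1)}$.
Up to the $N^{o(1)}$ factor, this answers the questions of Chen, Peng and Wang on $\ell_p$-norm and strongly local flow diffusion together.
\end{abstract}

\section{Introduction}
Local graph clustering asks for a well-separated set near a few given vertices.
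It underlies community detection and semi-supervised learning on graphs that are too large to read in full.
Many methods follow one pattern: place mass $N$ on the seeds, let each vertex hold an amount equal to its degree, and spread the excess as cheaply as possible.
The vertices that fill up have total degree at most $N$.
An algorithm is \emph{strongly local} if its running time depends on $N$ and not on the size of the graph.
Since the answer can have $\Omega(N)$ nonzero entries, the best possible bound is linear in $N$.

\paragraph{Linear and Nonlinear Diffusions.}
A quadratic cost for moving mass gives personalized PageRank~\cite{ACL06} and its $\ell_1$-regularized form~\cite{FRSCM19}.
This case has advanced quickly.
Cui, Wei and Yang~\cite{CWY26} and Zhou~\cite{Zhou26} resolved the acceleration problem posed in~\cite{FY22}.
Li, Xu, Yang and Zhou~\cite{LXYZ26} then obtained expected time at most $N^{1+o(1)}$, with no polynomial dependence on the teleportation parameter.

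Quadratic diffusions only promise conductance about $\sqrt{\phi}$ near a cluster of conductance $\phi$.
This has motivated several nonlinear replacements, to which the results above do not apply.
\begin{itemize}
\item \emph{$\ell_p$-norm flow diffusion}~\cite{FWY20} improves the guarantee to $\phi^{1-1/p}$ for seed sets that overlap the cluster well; see also~\cite{LG20}.
Its local running time is polynomial in $N$, in the largest degree encountered and, for $p>2$, in the inverse accuracy.
\item \emph{Flow-based cut improvement}~\cite{AL08} corresponds to $p=\infty$ and achieves $O(\phi)$.
Orecchia and Zhu~\cite{OZ14} made it local, in time $\tilde O(N/\phi)$ approximately and $\tilde O(N^{3/2})$ exactly.
Related local methods appear in~\cite{VGM16,WFHMR17}.
\item \emph{Hypergraph diffusions}~\cite{VBK20,LVSLG21,FLY21} are nonlinear even at $p=2$, since each hyperedge contributes a maximum and a minimum.
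\end{itemize}

\paragraph{Global and Local Solvers.}
Chen, Peng and Wang~\cite{CPW21} solved $\ell_2$-norm flow diffusion in time nearly linear in the whole graph.
In~\cite[\S1.4]{CPW21} they asked for efficient algorithms for general $p$, and for strongly local algorithms that are nearly linear in the size of the cluster.
Convex flows have since been solved globally in almost-linear time~\cite{CKLPPS22}.
This does not yield a local algorithm, because the relevant region is unknown.
One can solve on a guessed region, add the vertices that overflow, and repeat, but on a path this takes $\Omega(N)$ solves.
To our knowledge, no almost-linear local bound was known for any of the three nonlinear families.

\paragraph{Sparse Rewards and Their Scale.}
Our design resembles Chitra's Backwards Adaptive Reward Shaping (BARS)~\cite{Chitra25}, which was proposed for chain-of-thought reasoning.
BARS propagates value from the support of a sparse reward, aiming for a cost that is independent of the ambient state space.
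In every round it rescales the reward so that it lies in a window.
Below the window the signal is lost in noise, and above it the search is rewarded for running in loops.

Seed mass is a sparse reward, and the dual of a diffusion is a value function (\S\ref{sec:values}).
Flow algorithms improve their solutions by pushing mass around loops, and they face a window of the same kind.
If the objective is scaled too low, the algorithm sees no profitable loop and stops early.
If it is scaled too high, nearly useless loops become profitable and may carry the search through much of the graph.
We borrow the sparse-reward viewpoint from~\cite{Chitra25}, but our proofs use none of its quantitative claims.

\paragraph{Loops and Interior Point Methods.}
To find loops we use the minimum-ratio cycle data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg~\cite{CKLMP24}.
Our descent is a variant of the $\ell_1$ interior point method of~\cite{CKLPPS22}.
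Such methods are known to tolerate edge insertions~\cite{BLS23,BCK24,CKLMP24}.
In those works the insertions are part of the input.
A local algorithm has to choose them, which creates a circularity: with $m$ edges in view, the method may move $m^{1+o(1)}$ units of mass, and that may expose more than $m$ new edges.

\paragraph{This Paper.}
We break the circularity with a \emph{toll}.
An unexplored vertex is treated as a sink of unlimited capacity, in the optimistic spirit of~\cite{BT02}.
However, a loop that changes the mass stored there must show an extra profit of order $W$ per unit.
The toll affects which loops are taken and leaves the objective unchanged.
An optimal flow, cut off where it first reaches an unexplored vertex, pays only $O(WN)$ in tolls.
Exploring volume $D$ costs $\Omega(WD)$.
For a suitable $W=N^{o(1)}$ these terms dominate all others, and $W$ cancels when we compare them.

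Our main result (Claim~\ref{claim:main}) is that TARS computes a flow $f$ with
\[
C(f)\le \OPT+\epsilon \qquad\text{in deterministic time } N^{1+o(1)},
\]
where $C$ is any separable convex diffusion cost whose slopes, like $1/\epsilon$, are at most $N^{O(1)}$.
Claims~\ref{claim:pnorm} and~\ref{claim:cut} apply it to the three families above.
Figure~\ref{fig:map} shows how the pieces fit together.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8, transform shape, >=Stealth, node distance=0.9cm and 1.3cm,
 b/.style={draw, ellipse, align=center, inner sep=3pt, font=\small}]
\node[b] (s) {Loop solver and\\ shaped costs};
\node[b] (t) [right=of s] {Truncated optimum:\\ toll $O(WN)$};
\node[b] (hi) [below=of s] {Maximum scale:\\ little exploration};
\node[b] (lo) [below=of t] {Minimum scale:\\ the gap contracts};
\node[b] (a) [below=of hi] {TARS:\\ time $N^{1+o(1)}$};
\node[b] (c) [below=of lo] {$\ell_p$ diffusion, hypergraphs,\\ exact cut improvement};
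\draw[->] (s)--(hi); \draw[->] (s)--(lo); \draw[->] (t)--(lo);
\draw[->] (hi)--(a); \draw[->] (lo)--(a); \draw[->] (a)--(c);
\end{tikzpicture}
\caption{Dependencies among the results.}
\label{fig:map}
\end{figure}

\paragraph{Notation.}
\begin{itemize}
\item $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.
\item For a vector $x$ and a set $A$, $x(A)=\sum_{v\in A}x_v$ and $\supp(x)=\{v:x_v\ne0\}$.
\item $\vol(A)$ is the total degree of $A$, and $\partial A$ is the set of (hyper)edges that meet both $A$ and its complement.
\item $N^{O(1)}$ has an arbitrary fixed exponent, on which $O(\cdot)$ and $o(1)$ terms may depend. $\tilde O$ hides polylogarithmic factors.
\item Arithmetic operations and evaluations of a cost function take unit time.
\end{itemize}

\section{Flow Diffusions and their Value Functions}\label{sec:model}
A \emph{network} has a finite set $S$ of \emph{states}, a finite set of \emph{auxiliary nodes}, and a set $E$ of arcs between distinct nodes.
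The arcs are partitioned into \emph{cells}, and all arcs at an auxiliary node lie in one cell.
Each state $v$ has a number $d(v)\ge1$, readable in unit time, that bounds the total number of arcs in the cells touching $v$.
\emph{Opening} $v$ lists these arcs in time $O(d(v))$.
We put $d=0$ at auxiliary nodes.
For an ordinary graph, each cell is one arbitrarily oriented edge, $d$ is the degree, and there are no auxiliary nodes.
Larger cells will represent hyperedges.

The seed mass, or \emph{reward}, is a vector $r\ge0$ supported on states.
A \emph{flow} is any $f\in\reals^E$, where a negative entry moves mass against the arc.
The mass retained at node $v$ and the total cost are
\[
y_v(f)=r_v+\sum_{e=(u,v)}f_e-\sum_{e=(v,u)}f_e,
\qquad
C(f)=\sum_{e\in E}c_e(f_e)+\sum_v c_v(y_v(f)).
\]
Every flow has $\sum_vy_v=\|r\|_1$.
The \emph{convex flow diffusion problem} is to attain $\OPT=\min_fC(f)$.

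\begin{assumption}\label{assm}
We are given $N$, $K\ge1$ and $\epsilon\in(0,1)$ with $K,1/\epsilon\le N^{O(1)}$, where $N$ exceeds a constant that depends only on the exponent.
The reward is a list of at most $N$ entries with $\|r\|_1\le N$.
Every cost is a convex function $\reals\to[0,\infty)$ that is $K$-Lipschitz on $[-N,N]$.
Moreover $c_e(0)=0$, and $c_v(y)=0$ for $y\le d(v)$.
\end{assumption}
\noindent Costs need not be smooth or symmetric.
In particular, steep slopes can express capacities and one-way edges.

\subsection{Clean Flows}\label{sec:clean}
Call a flow \emph{clean} if $|f_e|\le N$ for all arcs and $0\le y_v\le N$ for all nodes.
\begin{claim}[Cleaning]\label{claim:clean}
From a flow $f$ with $m$ nonzero entries one can compute, in time $\tilde O(m+N)$, a clean flow $f'$ such that each $f'_e$ lies between $0$ and $f_e$, and $y_v(f')\le y_v(f)^+$ for all $v$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:clean}.
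Cleaning never increases the cost.
Since clean flows form a compact set, one of them attains $\OPT$.

\paragraph{Normalized Costs.}
The algorithm works with modified costs.
Keep $c_e$ on $[-N,N]$ and $c_v$ on $[0,\max\{N,d(v)\}]$.
Continue each with slope $-K$ to the left of its interval and slope $K$ to the right.
The resulting \emph{normalized} costs are convex, nonnegative and $K$-Lipschitz on $\reals$, and they satisfy
\begin{equation}\label{eq:coercive}
c_e(z)\ge K(|z|-N),\qquad c_v(y)\ge Ky^-,\qquad c_v(y)=Ky^-\ \text{ for } y\le d(v).
\end{equation}
They agree with the original costs on clean flows, and cleaning does not increase them either.
Hence $\OPT$ is unchanged, and it is enough to solve the normalized problem and clean the answer.
Note also that $\OPT\le C(0)\le KN$.

\subsection{Value Functions}\label{sec:values}
Clusters are extracted from the dual problem.
For the original costs, let $c^*(t)=\sup_z\{tz-c(z)\}$ and define
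\[
\mathcal D(V)=\sum_{e=(u,v)}c_e^*(V_u-V_v)+\sum_v\bigl(c_v^*(V_v)-r_vV_v\bigr).
\]
With a quadratic penalty on overflow, a minimizer of $\mathcal D$ can be read directly from the flow.
\begin{claim}[Values from Flows]\label{claim:values}
The function $\mathcal D$ has a minimizer $V^*$ with the following property.
If a state $v$ has cost $c_v(y)=((y-d(v))^+)^2/(2\beta d(v))$ for some $\beta>0$, then every flow $f$ satisfies
\[
\frac{\beta}{2}\left(\frac{(y_v(f)-d(v))^+}{\beta d(v)}-V_v^*\right)^2\le C(f)-\OPT.
\]
\end{claim}
\noindent The proof, in Appendix~\ref{app:values}, is standard Fenchel duality.

\paragraph{The Quadratic Case as a Bellman Equation.}
Take an ordinary graph with random walk matrix $P$, edge costs $z^2/2$, and the state costs of Claim~\ref{claim:values}.
With $\gamma=1/(1+\beta)$, the optimality condition for $\mathcal D$ is
\[
V_v=\max\bigl\{0,\ \gamma\,(r_v/d(v)-1)+\gamma\,(PV)_v\bigr\}.
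\]
This is optimal stopping with a sparse reward and a constant running cost, and it is $\ell_1$-regularized PageRank up to scaling.
Local push methods solve it by propagating value backwards from $\supp(r)$.
Other edge costs replace $P$ by a nonlinear average.

\section{Profitable Loops and Shaped Costs}\label{sec:tools}
We need two tools.
The first finds loops that improve a linear model of the objective.
The second supplies linear models that stay accurate over a known distance.

\paragraph{Minimum-Ratio Cycles.}
Give each arc $a$ of a multigraph a \emph{gradient} $g_a\in\reals$ and a \emph{length} $\ell_a>0$.
A \emph{circulation} is a signed arc vector $z$ with zero net flow at every node.
Write $\|z\|_\ell=\sum_a\ell_a|z_a|$.

\begin{theorem}[Chen, Kyng, Liu, Meierhans and Probst Gutenberg~{\cite[\S3]{CKLMP24}}]\label{thm:solver}
There is a nondecreasing function $Z(n)=n^{o(1)}$, $Z(n)\geq 1$, for which the following holds.
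Let $Z\ge Z(n)$ and $\eta\in(0,1]$, with $Z,1/\eta\le n^{O(1)}$.
A deterministic data structure maintains an arc vector $f$, from a given initial value, on a multigraph with at most $n$ nodes and arcs.
The numbers $\ell_a$, $1/\ell_a$ and $|g_a|$ must stay below $n^{O(1)}$.
It supports inserting an arc with zero flow, resetting $(g_a,\ell_a)$, and an operation \textsc{Step}, which does one of two things.
\begin{enumerate}[label=(\roman*)]
\item It certifies that $g^Tz\ge-\frac14\|z\|_\ell$ for every circulation $z$.
\item It adds to $f$ a circulation $z$ with $\|z\|_\ell\le\eta$ and $g^Tz\le-\eta/(4Z)$, and \emph{reports} some arcs with their current flows.
Every other arc satisfies $\ell_a|f_a-\hat f_a|\le\eta$, where $\hat f_a$ is its flow when it was last reported, inserted or initialized.
\end{enumerate}
The first $t$ steps produce at most $tZ$ reports.
Initialization, any $n$ adaptively chosen operations, and reading off the final $f$ take total time $n^{1+o(1)}$.
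\end{theorem}
\noindent This is the min-ratio cycle solver of~\cite{CKLMP24}, run with quality parameter $1/4$, step size $\eta/(4Z)$ and accuracy $\eta$.

\subsection{Shaping a Convex Cost}
Fix $R=7N$ and $\xi=\epsilon/(8KN^2)$.
We replace a scaled cost $\lambda c$ by a smooth surrogate $\varphi$, together with a radius $\rho$ on which $\varphi'$ is stable.

\begin{claim}[Shaped Costs]\label{claim:shape}
There are $J=O(\log N)$ and $\Lambda=O(\log^2N)$, depending only on $N,K,\epsilon$, with the following property.
Let $c$ be convex and $K$-Lipschitz on $\reals$.
Take points $z_0,z_1\in[-R,R]$, a scale $0<\lambda\le N^2/\epsilon$ and a cap $0<\bar\rho\le R$.
In time $O(J)$ one can construct a convex $C^2$ function $\varphi$ with $|\varphi'|\le\lambda K$, and a function $\rho$ with values in $[\min\{\bar\rho,1/(\lambda K)\},\bar\rho]$.
Both $\varphi'$ and $\rho$ can be evaluated in time $O(J)$, and:
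\begin{enumerate}[label=(\alph*)]
\item $\varphi\ge\lambda c$ on $[-2R,2R]$, and $\varphi(z_1)\le\lambda c(z_1)+\Lambda$.
\item $\varphi\bigl(\frac{z_0+z}{2}\bigr)\le\frac\lambda2\bigl(c(z_0)+c(z)\bigr)+\lambda K\xi+\Lambda$ for all $z\in[-R,R]$.
\item Let $g=\varphi'(\hat z)$, $\ell=1/\rho(\hat z)$ and $\eta\le1/(64J)$.
If $\ell|z-\hat z|\le2\eta$, then $|\varphi'(z)-g|\le8J\eta\,\ell$.
\item Under the conditions of (c), every $z'\in\reals$ satisfies
\[
\varphi(z')-\varphi(z)\ge g\,(z'-z)+\frac{\ell\,|z'-z|}{4}-\max\Bigl\{1,\frac{|z'-z|}{2\bar\rho}\Bigr\}.
\]
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:shape}.
It interpolates $c$ at geometrically spaced knots, a relative of convex cost scaling~\cite{HS90} and iterative refinement~\cite{AKPS19}.
It then rounds each corner with a self-concordant function~\cite{NN94}.

\section{Formal Results}\label{sec:results}
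This section analyzes one round of descent at scale $\lambda$ and toll $W\ge1$.
We show that the round moves little mass if $\lambda$ is not too large, and makes progress if $\lambda$ is not too small.
All costs are normalized.
We fix $Z=Z(N^2)$ and $\eta=1/(64JZ)$.
Appendix~\ref{app:main} checks that Theorem~\ref{thm:solver} is only needed with $n\le N^2$.

\subsection{The Visible Problem}
Let $U\subseteq S$ be the set of states opened so far.
An arc is \emph{visible} if its cell touches $U$.
A node is visible if it lies in $\supp(r)$ or on a visible arc.
Only visible states are ever opened, and those not yet opened form the \emph{frontier}.

The \emph{working graph} $H_U$ consists of the visible nodes and arcs, a root, and a \emph{sink arc} from each visible node $v$ to the root.
It has at most $N+3d(U)$ arcs.
A flow supported on visible arcs extends to $H_U$ by placing $y_v$, at cost $c_v$, on the sink arc of $v$.
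Any two such flows differ by a circulation.

The \emph{optimistic cost} $c_a^U$ is $y\mapsto Ky^-$ on frontier sink arcs, and equals $c_a$ on all other arcs of $H_U$.
Let $C_U(f)=\sum_{a\in H_U}c_a^U(f_a)$.
By~\eqref{eq:coercive}, flows supported on visible arcs satisfy
\begin{equation}\label{eq:optimism}
C_U(f)\le C(f),\quad\text{with equality if } y_v(f)\le d(v)\text{ on the frontier.}
\end{equation}

\begin{claim}[Truncated Optimum]\label{claim:truncate}
For every $U$ there is a clean flow $f^U$, supported on visible arcs, with $C_U(f^U)\le\OPT$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:truncate}.
An optimal flow may cross the frontier many times.
The flow $f^U$ deposits a total of at most $N$ there, however large $U$ has become.

\subsection{One Round}\label{sec:round}
A round starts from a flow $f^0$ supported on visible arcs.
To \emph{shape} an arc $a$, construct $(\varphi_a,\rho_a)$ by Claim~\ref{claim:shape} with
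\[
c=c_a^U,\qquad z_0=f_a^0,\qquad z_1=f_a,\qquad
\bar\rho=\begin{cases}1/W&\text{on frontier sink arcs,}\\ R&\text{otherwise.}\end{cases}
\]
Here $f$ is the current flow, and $f_a^0=0$ for arcs that appear during the round.
To \emph{refresh} $a$, set $g_a=\varphi_a'(f_a)$ and $\ell_a=1/\rho_a(f_a)$.
Frontier sink arcs therefore have length at least $W$.
This is the toll.

The round loads $H_U$ and $f^0$ into a new copy of the data structure, shapes every arc, and regards every arc as reported.
It then repeats the following.
\begin{enumerate}
\item For each reported sink arc of a frontier state $v$ with $y_v\ge d(v)/2$, open $v$.
Insert and shape the new arcs of $H_U$, and shape the sink arc of $v$ again.
\item Refresh all reported and newly inserted arcs.
\item Call \textsc{Step}. If it returns a certificate, end the round.
\end{enumerate}
Progress is measured by $\Phi(f)=\sum_{a\in H_U}\varphi_a(f_a)$.
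We say that the round \emph{starts with gap $G$} if
\[
\epsilon\le G\le KN,\qquad \lambda\le N^2/\epsilon,\qquad C(f^0)\le\OPT+G,\qquad y_v(f^0)\le d(v)\text{ on the frontier.}
\]

\subsection{Minimum and Maximum Scales}
\paragraph{Maximum Scale.}
Each loop uses up a fixed amount of $\Phi$, and the amount available is about $\lambda G$.

\begin{claim}[Loop Budget]\label{claim:max}
Let a round start with gap $G$, and let $8\Lambda m\le\lambda G$.
For as long as $H_U$ has at most $m$ arcs:
\begin{enumerate}[label=(\roman*)]
\item $y_v\le d(v)$ on the frontier;
\item $|f_a|\le R$ on every arc of $H_U$, and $\sum_v|y_v|\le7N$;
\item $\lambda C(f)\le\Phi(f)$;
\item at most $10Z\lambda G/\eta$ circulations have been added.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:max}.
One circulation changes the masses on the frontier by at most $\eta/W$ in total.
A round therefore changes them by at most $10Z\lambda G/W$, so an upper bound on $\lambda$ limits exploration.

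\paragraph{Minimum Scale.}
The certificate that ends a round concerns only the working graph.
When the signal $\lambda G$ outweighs both the smoothing error and the toll, it implies progress on the whole network.

\begin{claim}[Contraction]\label{claim:min}
Let a round start with gap $G$ and end with at most $m\le N^2$ arcs in $H_U$.
If
\[
\lambda G\ge8\bigl((\Lambda+1)m+6WN\bigr),
\]
then its final flow satisfies $C(f)\le\OPT+\frac34G$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:min}.
It matters here that $\|\cdot\|_\ell$ is an $\ell_1$ norm.
The flow $f^U$ may put all of its mass on one frontier state, and a linear toll charges nothing extra for such concentration.

\section{Tolled Adaptive Reward Shaping (TARS)}\label{sec:tars}
We run $T=\lceil\log_{4/3}(KN/\epsilon)\rceil$ rounds with gaps $G_t=(3/4)^tKN$, raising the scale as the gap falls.

\paragraph{Scale Constraints.}
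Suppose that we want $d(U)\le D$ throughout, where $D\ge N$.
Then $H_U$ has at most $m=4D$ arcs.
Apart from initial openings of total size $4N$, a state will be opened only after its mass has moved by $d(v)/4$.
Claims~\ref{claim:max} and~\ref{claim:min} thus ask for
\[
8\bigl((\Lambda+1)m+6WN\bigr)\ \le\ \lambda_tG_t\ \le\ \frac{W\,(D-4N)}{40\,TZ}.
\]
At $W=1$ this window is empty for every $D$, which is the circularity described in the introduction.
A larger toll opens it.
We take
\begin{equation}\label{eq:params}
D=2500\,TZN,\qquad m=4D,\qquad W=\frac{(\Lambda+1)m}{N},\qquad \lambda_t=\frac{56\,WN}{G_t}.
\end{equation}

\subsection{The Algorithm}
\begin{algorithm}[H]
\caption{TARS}\label{alg:tars}
\begin{algorithmic}[1]
\REQUIRE Local access to the network, reward $r$, and parameters $N,K,\epsilon$
\STATE Set $f\gets0$, and open every state with $r_v\ge d(v)/4$
\FOR{$t=0$ to $T-1$}
\STATE Update $(f,U)$ by one round (\S\ref{sec:round}), with $\lambda_t$ and $W$ from~\eqref{eq:params}
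\ENDFOR
\STATE Clean $f$ by Claim~\ref{claim:clean} and return its nonzero entries
\end{algorithmic}
\end{algorithm}

\paragraph{Proof of Correctness.}
Combining the two scale constraints gives the main result.
\begin{claim}[Almost-Linear Local Convex Flows]\label{claim:main}
Under Assumption~\ref{assm}, Algorithm~\ref{alg:tars} deterministically returns a flow with $C(f)\le\OPT+\epsilon$ in time $N^{1+o(1)}$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:main}.
The network needs no preprocessing, and its size does not enter the bound.

\subsection{Consequences for Local Clustering}
Consider a hypergraph on $S$ with no isolated vertices and with hyperedges of size at most $k$.
We can query degrees and read incidence lists.
Graphs are the case $k=2$.
Let $\osc_e(V)=\max_{v\in e}V_v-\min_{v\in e}V_v$, and minimize over $V\ge0$ the function
\begin{equation}\label{eq:F}
F_\beta(V)=\sum_e\frac{w_e}{q}\,\osc_e(V)^q+\sum_v\Bigl((\deg(v)-r_v)V_v+\frac\beta2\deg(v)V_v^2\Bigr).
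\end{equation}
For $k=2$, $\beta=0$ and $1/p+1/q=1$, this is the $\ell_p$-norm flow diffusion objective of~\cite{FWY20}.
For $q=2$ it is the hyper-flow diffusion objective of~\cite{FLY21} with the unit cut cost.

\begin{claim}[$\ell_p$-Norm and Hypergraph Diffusion]\label{claim:pnorm}
Fix $q\ge1$.
Let $\|r\|_1,|\supp(r)|\le N$, and let $w_e,1/w_e,1/\epsilon\le N^{O(1)}$.
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\beta>0$ and $\beta,1/\beta\le N^{O(1)}$; or
\item $\beta=0$, $q>1$, the hypergraph is connected, and $\|r\|_1<\vol(S)$.
\end{enumerate}
Then in deterministic time $(kN)^{1+o(1)}$ one can find $V\ge0$ with
\[
F_\beta(V)\le\min F_\beta+\epsilon,\qquad \vol(\supp(V))\le\|r\|_1.
\]
In case (i), the unique minimizer $V^*$ also satisfies $0\le V^*-V\le\epsilon$ entrywise.
\end{claim}
\noindent The proof is in Appendix~\ref{app:pnorm}.
In the clustering method of~\cite{FWY20}, the seed mass is proportional to the volume of the target cluster when the overlap parameters are constant.
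The running time is then almost linear in that volume.

At $q=1$ we can round to an exact answer.
For a nonempty reference set $A_0$ and an integer $\nu\ge1$, the \emph{local cut improvement} problem~\cite{OZ14,VGM16,VBK20} is to minimize
\[
Q(A)=\frac{|\partial A|}{\nu\,\vol(A\cap A_0)-\vol(A\setminus A_0)}
\]
over the sets $A$ for which the denominator is positive.

\begin{claim}[Exact Cut Improvement]\label{claim:cut}
An exact minimizer $A$ of $Q$ can be found in deterministic time $(k\nu\,\vol(A_0))^{1+o(1)}$.
It has $\vol(A)\le(\nu+1)\vol(A_0)$.
If $\nu=\lceil2/\delta\rceil$ for some $\delta\in(0,1]$, then every nonempty $A'$ with $\vol(A'\cap A_0)\ge\delta\,\vol(A')$ satisfies
\[
\frac{|\partial A|}{\vol(A)}\le\frac2\delta\cdot\frac{|\partial A'|}{\vol(A')}.
\]
\end{claim}
\noindent The proof is in Appendix~\ref{app:cut}.
The quality guarantee is the known one for this objective~\cite{AL08,OZ14}.
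What is new is the running time, which has neither the factor $1/\phi$ nor the exponent $3/2$ of~\cite{OZ14}.

\section{Conclusion and Future Work}
Convex flow diffusions can be solved in time almost linear in their seed mass.
The method grows a region outward from a sparse reward and keeps the scale of the objective between a lower limit that ensures progress and an upper limit that restrains exploration.
A toll on the frontier makes the two limits compatible.

Three questions remain.
First, the factor $N^{o(1)}$ comes from Theorem~\ref{thm:solver} and is too large for practical use.
We do not achieve the polylogarithmic overhead that ``nearly linear'' means in~\cite{CPW21}, although a polylogarithmic version of that theorem would give it by the same proof.
Second, we assume polynomially bounded slopes and inverse accuracy, and we measure time by the seed mass, which can exceed the volume of the optimal support.
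Third, general submodular hyperedge costs need not decompose into arcs, and they are not covered here.

\appendix
\section{Proof of Claim~\ref{claim:clean}}\label{app:clean}
Orient every arc in the direction of its flow.
Cancel directed cycles until the support is acyclic.
This changes no $y_v$, and takes time $O(m\log m)$ with dynamic trees~\cite{ST83}.

Next, process the nodes of the support in topological order.
If the current $y_v$ is negative, scale down the flow leaving $v$ until $y_v=0$.
This is possible because $r_v$ and the inflow are nonnegative.
Before $v$ is processed, $y_v$ can only decrease, and afterwards it never changes.
Hence $0\le y_v(f')\le y_v(f)^+$.
These numbers sum to $\|r\|_1$, so each is at most $N$.

Finally, every arc that carries flow leaves some prefix $A$ of the order.
No flow enters $A$, so the total flow leaving it is $r(A)-\sum_{v\in A}y_v(f')\le N$. \qed

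\section{Proof of Claim~\ref{claim:values}}\label{app:values}
For all $f$ and $V$ we have $r^TV=\sum_{e=(u,v)}f_e(V_u-V_v)+\sum_vy_vV_v$.
Therefore
\[
C(f)+\mathcal D(V)=\sum_{e=(u,v)}\bigl[c_e(f_e)+c_e^*(V_u-V_v)-f_e(V_u-V_v)\bigr]+\sum_v\bigl[c_v(y_v)+c_v^*(V_v)-y_vV_v\bigr],
\]
and each bracket is nonnegative.
Let $f^*$ be optimal.
The costs are finite and convex, so the subdifferential sum and chain rules apply to $0\in\partial C(f^*)$.
They give $V_v^*\in\partial c_v(y_v(f^*))$ with $V_u^*-V_v^*\in\partial c_e(f_e^*)$ for all $e=(u,v)$.
Every bracket vanishes at $(f^*,V^*)$.
Thus $V^*$ minimizes $\mathcal D$, with value $-\OPT$, and each bracket at $(f,V^*)$ is at most $C(f)-\OPT$.

For the given state put $b=\beta d(v)\ge\beta$ and $s=y_v(f)-d(v)$.
Then $c_v^*(x)=d(v)x+bx^2/2$ for $x\ge0$, and $c_v^*(x)=\infty$ for $x<0$.
So $V_v^*\ge0$, and the bracket of $v$ is
\[
\frac{(s^+)^2}{2b}+\frac b2(V_v^*)^2-sV_v^*\ \ge\ \frac b2\Bigl(\frac{s^+}{b}-V_v^*\Bigr)^2.
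\]
This is the claimed bound. \qed

\section{Proof of Claim~\ref{claim:shape}}\label{app:shape}
\paragraph{Interpolation.}
Take as knots $z_0$, $z_1$, and the points $z_0\pm2^j\xi$ for all integers $j\ge0$ with $2^j\xi\le2R$.
There are at most $J=4+2\lceil\log_2(2R/\xi)\rceil$ knots, all in $[-3R,3R]$.
Let $\tilde c$ interpolate $c$ linearly between consecutive knots, with slope $-K$ before the first and $K$ after the last.
Since $c$ is convex and $K$-Lipschitz, so is $\tilde c$.
Also $\tilde c\ge c$, with equality at the knots.

We show that every $z\in[-R,R]$ satisfies
\begin{equation}\label{eq:midpoint}
\tilde c\Bigl(\frac{z_0+z}2\Bigr)\le\frac{c(z_0)+c(z)}2+K\xi.
\end{equation}
If $|z-z_0|<\xi$, this follows from $\tilde c(z_0)=c(z_0)$ and the Lipschitz bounds.
Otherwise, by symmetry, let $\xi\le z-z_0\le2R$.
Some knot $b$ then lies in $[(z_0+z)/2,z]$.
Convexity of $\tilde c$, followed by convexity of $c$, gives
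\[
\tilde c\Bigl(\frac{z_0+z}2\Bigr)-c(z_0)\le\frac{z-z_0}2\cdot\frac{c(b)-c(z_0)}{b-z_0}\le\frac{c(z)-c(z_0)}2.
\]

\paragraph{Smoothing.}
The extreme slopes of $\tilde c$ are $\pm K$.
Hence $\tilde c(z)=\alpha_0+\sum_{j\ge1}\alpha_j|z-b_j|$, where the $b_j$ are the knots at which the slope jumps, $\alpha_j>0$ is half the jump, and $\sum_{j\ge1}\alpha_j=K$.
Let $\psi(t)=|t|-\log(1+|t|)$, so that $\psi'(t)=t/(1+|t|)$ and $\psi''(t)=(1+|t|)^{-2}$.
Set $\Lambda=J\log(1+5RKN^2/\epsilon)$ and
\begin{gather*}
\varphi(z)=\Lambda+\lambda\alpha_0+\sum_{j\ge1}\psi\bigl(\lambda\alpha_j(z-b_j)\bigr),\\
\rho_j(z)=\frac1{\lambda\alpha_j}+|z-b_j|,\qquad \rho(z)=\min\bigl\{\bar\rho,\ \min_{j\ge1}\rho_j(z)\bigr\}.
\end{gather*}
The bounds on $\varphi'$, on $\rho$ and on the running time are immediate.
The function $\rho$ is $1$-Lipschitz, and $\varphi''=\sum_j\rho_j^{-2}\le J\rho^{-2}$.

\paragraph{Parts (a) and (b).}
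We have $\varphi(z)-\lambda\tilde c(z)=\Lambda-\sum_j\log(1+\lambda\alpha_j|z-b_j|)$.
This is at most $\Lambda$ everywhere.
It is nonnegative for $|z|\le2R$, since then $|z-b_j|\le5R$.
Part (a) follows because $\tilde c\ge c$ and $z_1$ is a knot.
Part (b) follows from~\eqref{eq:midpoint}.

\paragraph{Part (c).}
Between $\hat z$ and $z$, the values of $\rho$ lie in $[(1-2\eta)/\ell,(1+2\eta)/\ell]$.
So $\varphi''\le4J\ell^2$ on this interval, whose length is at most $2\eta/\ell$.

\paragraph{Part (d).}
Let $B=\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)\ge0$ and $t=|z'-z|/\rho(z)$.
If $\rho(z)=\rho_j(z)$ for some $j$, then $\varphi''(z+s)\ge(\rho(z)+|s|)^{-2}$ for all $s$.
Integrating twice gives $B\ge t-\log(1+t)\ge t/2-1$.
Otherwise $\rho(z)=\bar\rho$, and $B\ge0=t/2-|z'-z|/(2\bar\rho)$.
In both cases
\[
B\ge\frac t2-\max\Bigl\{1,\frac{|z'-z|}{2\bar\rho}\Bigr\}.
\]
Since $\rho(z)\le(1+2\eta)/\ell$, we have $t/2\ge\frac38\ell|z'-z|$.
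By (c), $|\varphi'(z)-g|\le\ell/8$.
Combining these three bounds proves (d). \qed

\section{Proof of Claim~\ref{claim:truncate}}\label{app:truncate}
Let $f^*$ be a clean optimal flow, and let $I$ consist of $U$ and the visible auxiliary nodes.
Every arc at a node of $I$ is visible.
Keep $f_e^*$ on the arcs along which mass leaves a node of $I$, and set all other entries to zero.
At a node $v\in I$ the outflow is unchanged and the inflow does not increase, so $v$ retains at most $y_v(f^*)$.

Let $f^U$ be the result of cleaning this flow.
Each $f_e^U$ lies between $0$ and $f_e^*$, so $c_e(f_e^U)\le c_e(f_e^*)$.
For $v\in I$ we have $0\le y_v(f^U)\le y_v(f^*)$, and $c_v$ is nondecreasing on $[0,\infty)$.
Every other visible node is on the frontier.
Its optimistic cost is zero because $y_v(f^U)\ge0$.
Summing gives $C_U(f^U)\le C(f^*)$. \qed

\section{Proof of Claim~\ref{claim:max}}\label{app:max}
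First observe that $C(f)\le3KN$ implies (ii).
Indeed,~\eqref{eq:coercive} then gives $|f_e|\le4N$ and $\sum_vy_v^-\le3N$, so that $\sum_v|y_v|=\|r\|_1+2\sum_vy_v^-\le7N=R$.

We prove (i)--(iii) by induction over the events of the round, together with
\begin{equation}\label{eq:potential}
\Phi(f)\le\lambda C(f^0)+\Lambda s-\frac{t\eta}{8Z},
\end{equation}
where $s$ counts the shapings and $t$ the circulations so far.
An arc is shaped at most twice, so $\Lambda s\le2\Lambda m\le\lambda G/4$.

\paragraph{Start.}
Part (i) is assumed, and (ii) holds because $C(f^0)\le\OPT+G\le2KN$.
Claim~\ref{claim:shape}(a) and~\eqref{eq:optimism} give (iii) and~\eqref{eq:potential}.

\paragraph{Opening a State $v$.}
The flow does not change, and newly visible nodes hold no mass, so (i) and (ii) persist.
A new arc has zero flow and zero cost, and it adds at most $\Lambda$ to $\Phi$.
By (i), $0\le y_v\le d(v)$, so $c_v(y_v)=0$.
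Reshaping the sink arc of $v$ therefore replaces a nonnegative term of $\Phi$ by one that is at most $\Lambda$.
This preserves~\eqref{eq:potential}.
Part (iii) again follows from Claim~\ref{claim:shape}(a) and~\eqref{eq:optimism}.

\paragraph{Adding a Circulation $z$.}
Before the step, every arc has $g_a=\varphi_a'(\hat f_a)$, $\ell_a=1/\rho_a(\hat f_a)$ and $\ell_a|f_a-\hat f_a|\le\eta$.
Since $\ell_a|z_a|\le\eta$, Claim~\ref{claim:shape}(c) applies along the whole segment from $f_a$ to $f_a+z_a$.
Hence
\[
\Phi(f+z)-\Phi(f)\le g^Tz+8J\eta\|z\|_\ell\le-\frac\eta{4Z}+8J\eta^2=-\frac\eta{8Z},
\]
which preserves~\eqref{eq:potential}.

The sink arc of a frontier state $v$ has $\hat f_a<d(v)/2$ and $\ell_a\ge W\ge1$.
Its new flow is thus below $d(v)/2+2\eta\le d(v)$, which is (i).
On every arc, $|z_a|\le\eta/\ell_a\le R$, so the new flow lies in $[-2R,2R]$.
Claim~\ref{claim:shape}(a) and~\eqref{eq:optimism} now give (iii).
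With~\eqref{eq:potential}, this yields $C(f+z)\le C(f^0)+G/4\le3KN$, and (ii) follows.

\paragraph{Counting.}
By (iii), $\Phi(f)\ge\lambda\,\OPT$.
So~\eqref{eq:potential} gives $t\eta/(8Z)\le\frac54\lambda G$, which is (iv). \qed

\section{Proof of Claim~\ref{claim:min}}\label{app:min}
The hypothesis implies $8\Lambda m\le\lambda G$, so Claim~\ref{claim:max} holds throughout the round.
Let $U$ and $f$ be the final open set and flow, and take $f^U$ from Claim~\ref{claim:truncate}.
Put $h=(f^0+f^U)/2$ and $z=h-f$.
All of these flows are supported on visible arcs, so $z$ is a circulation of $H_U$.
By Claim~\ref{claim:max}(ii), applied to $f^0$ and to $f$, every arc has $|z_a|\le2R$, and
\[
\sum_{a\text{ a sink arc}}|z_a|\le\frac{7N+N}2+7N=11N.
\]

Apply Claim~\ref{claim:shape}(d) on each arc, from $f_a$ to $h_a$.
The maximum in that bound is at most $1+W|z_a|/2$ on frontier sink arcs, and equals $1$ elsewhere.
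Summing and using the certificate,
\[
\Phi(h)-\Phi(f)\ge g^Tz+\frac14\|z\|_\ell-m-\frac{11}2WN\ge-m-6WN.
\]
Each arc was last shaped with its current cost $c_a^U$ and with $z_0=f_a^0$.
Claim~\ref{claim:shape}(b) therefore gives
\[
\Phi(h)\le\frac\lambda2\bigl(C_U(f^0)+C_U(f^U)\bigr)+\lambda K\xi m+\Lambda m.
\]
Here $C_U(f^0)\le\OPT+G$, $C_U(f^U)\le\OPT$ and $K\xi m\le\epsilon/8\le G/8$.
Since $\lambda C(f)\le\Phi(f)$, we conclude that
\[
C(f)\le\OPT+\frac G2+\frac G8+\frac{(\Lambda+1)m+6WN}\lambda\le\OPT+\frac34G,
\]
as claimed. \qed

\section{Proof of Claim~\ref{claim:main}}\label{app:main}
Each of $T$, $J$, $\Lambda$, $Z$, $1/\eta$ and $W$ is $N^{o(1)}$.
For large $N$ we thus have $m\le N^2$ and $56WN\le N^2$.
For $t<T$ we have $\epsilon\le G_t\le KN$, and so $\lambda_t\le N^2/\epsilon$.
By~\eqref{eq:params},
\[
\lambda_tG_t=56WN=8\bigl((\Lambda+1)m+6WN\bigr).
\]
Round $0$ starts with gap $G_0=KN$, because $C(0)\le KN$ and each frontier state holds $r_v<d(v)/4$.
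While $d(U)\le D$, the working graph has at most $N+3D\le m$ arcs.
If this holds through round $t$, then Claims~\ref{claim:max}(i) and~\ref{claim:min} show that the next round, if any, starts with gap $G_{t+1}$.

\paragraph{Locality.}
The initial openings have total size at most $4\|r\|_1\le4N$.
Suppose that a later opening is the first to make $d(U)>D$.
Claim~\ref{claim:max} applies up to that moment, so at most $T\cdot560ZWN/\eta$ circulations have been added.
Each changes the frontier masses by at most $\eta/W$ in total.
Their combined variation is therefore at most $560TZN$.

A state $v$ opened after initialization first held $r_v<d(v)/4$, and it reached $d(v)/2$ while on the frontier.
It accounts for at least $d(v)/4$ of the variation.
This is also true of the state now being opened.
Including that state, we get
\[
d(U)\le4N+2240\,TZN\le D,
\]
a contradiction.
So $d(U)\le D$ at all times.

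\paragraph{Accuracy.}
Every round ends, by Claim~\ref{claim:max}(iv).
By Claim~\ref{claim:min}, the last flow has normalized cost at most $\OPT+G_T\le\OPT+\epsilon$.
After cleaning, the same bound holds for the original cost (\S\ref{sec:clean}).

\paragraph{Running Time.}
A round makes at most $1+560ZWN/\eta$ calls to \textsc{Step}, receives at most $Z$ times as many reports, and loads or inserts at most $m$ arcs.
Each report causes one reset.
All of these counts together are bounded by a number $n=N^{1+o(1)}$ that is known in advance.
For large $N$ we have $n\le N^2$, so $Z=Z(N^2)\ge Z(n)$, as Theorem~\ref{thm:solver} requires.

We reserve $m+1$ nodes in the data structure and assign them to network nodes as these become visible, using a balanced search tree.
Lengths lie in $[1/R,\max\{W,\lambda_tK\}]$, and gradients have magnitude at most $\lambda_tK$, so both are polynomially bounded.
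The data structure thus spends $n^{1+o(1)}$ time per round.
Shaping or refreshing an arc takes time $O(J)$, all openings take $\tilde O(D)$, and cleaning takes $\tilde O(m)$.
Over $T=O(\log N)$ rounds the total is $N^{1+o(1)}$. \qed

\section{Proof of Claim~\ref{claim:pnorm}}\label{app:pnorm}
\paragraph{Support.}
Let $V^*$ minimize $F_\beta$ for some $\beta\ge0$, and let $A=\supp(V^*)$.
For small $t>0$, replace $V^*$ by $(V^*-t)^+$.
No oscillation or quadratic term increases, and the linear term changes by $t(r(A)-\vol(A))$.
Optimality therefore gives
\begin{equation}\label{eq:support}
\vol(\supp(V^*))\le\|r\|_1\le N.
\end{equation}

\paragraph{Case (i).}
The function $F_\beta$ is strongly convex, so it has a unique minimizer $V^*$.
Let $L=N/\beta$.
Capping a vector at $L$ increases no oscillation, and each vertex term in~\eqref{eq:F} is increasing on $[L,\infty)$.
Hence $0\le V^*\le L$.

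We use Lawler's gadget~\cite{Lawler73}.
Put $\sigma=2k+1$.
The cell of a hyperedge $e$ has two auxiliary nodes $a_e,b_e$, each with cost $Ly^+$.
For each $v\in e$ it has arcs $(v,a_e)$ and $(b_e,v)$ of cost $Lz^-$.
It also has an arc $(a_e,b_e)$ of cost
\[
\max_{|t|\le L}\bigl\{tz-\sigma w_e|t|^q/q\bigr\},
\]
which has a closed form.
A cell has at most $\sigma$ arcs, so we may take $d(v)=\sigma\deg(v)$.
Give the states the costs of Claim~\ref{claim:values} and the reward $\sigma r$.
Assumption~\ref{assm} holds with $\sigma N$ in place of $N$ and $K=\max\{1,\sigma L\}$.

The conjugates of $Ly^+$ and $Lz^-$ vanish on $[0,L]$ and $[-L,0]$ respectively, and are infinite elsewhere.
The conjugate on $(a_e,b_e)$ is $\sigma w_e|t|^q/q$ for $|t|\le L$, and is infinite elsewhere.
So $\mathcal D(V)<\infty$ forces $V\ge0$, $V_{a_e}\ge\max_{v\in e}V_v$ and $V_{b_e}\le\min_{v\in e}V_v$.
It follows that $\mathcal D(V)\ge\sigma F_\beta(V|_S)$.
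Equality holds when a vector in $[0,L]^S$ is extended by these maxima and minima.
Every minimizer of $\mathcal D$ therefore restricts to $V^*$ on $S$.

For any inverse-polynomial $\theta$, Claims~\ref{claim:main} and~\ref{claim:values} now give a sparse $\hat V$ with $\|\hat V-V^*\|_\infty\le\theta$ in time $(kN)^{1+o(1)}$.
Return $V=(\hat V-\theta)^+$.
Then $0\le V^*-V\le2\theta$, and in particular $\supp(V)\subseteq\supp(V^*)$.
By~\eqref{eq:support}, at most $N$ hyperedges meet this set.
On vectors in $[0,L]^S$ supported there, $F_\beta$ is thus $N^{O(1)}$-Lipschitz in the sup norm.
A small enough $\theta=N^{-O(1)}$ completes case (i).

\paragraph{Case (ii).}
Let $\omega=\max V-\min V$.
By connectivity, for some $c>0$ depending on the hypergraph,
\[
F_0(V)\ge c\,\omega^q-\|r\|_1\,\omega+(\vol(S)-\|r\|_1)\min V.
\]
So $F_0$ is coercive on $V\ge0$ and has a minimizer $V^0$.
By~\eqref{eq:support}, its support is a proper subset of $S$ with at most $N$ vertices.
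A path of at most $N$ hyperedges therefore joins its maximum to a zero, and some hyperedge has $\osc_e(V^0)\ge\|V^0\|_\infty/N$.
Since $F_0(V^0)\le F_0(0)=0$,
\[
\frac{\min_ew_e}{q}\Bigl(\frac{\|V^0\|_\infty}N\Bigr)^q\le N\|V^0\|_\infty.
\]
As $q>1$ is fixed, $\|V^0\|_\infty\le L_0$ for an explicit $L_0=N^{O(1)}$, which we take to be at least $1$.
Apply case (i) with $\beta=\epsilon/(NL_0^2)$ and accuracy $\epsilon/2$.
Its output satisfies
\[
F_0(V)\le F_\beta(V)\le F_\beta(V^0)+\frac\epsilon2\le F_0(V^0)+\epsilon,
\]
and it has the required support bound. \qed

\section{Proof of Claim~\ref{claim:cut}}\label{app:cut}
Set $r_v=(\nu+1)\deg(v)$ on $A_0$ and $r_v=0$ elsewhere.
Let $N$ be $\|r\|_1=(\nu+1)\vol(A_0)$, raised to a large integer constant if necessary.
The denominator of $Q(A)$ equals $r(A)-\vol(A)$, an integer that is at most $N$.
When it is positive, $\vol(A)<\|r\|_1$, which is the volume bound.

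\paragraph{One Exact Cut.}
Fix $j\in\{1,\dots,4N^2\}$ and $\theta=j/(2N^2)$, and let
\[
\Psi(A)=|\partial A|/\theta+\vol(A)-r(A).
\]
This function is submodular, and its values are multiples of $1/j$.
Let $A^*$ minimize it.
Since $\Psi(A^*)\le\Psi(\emptyset)=0$, we have $\vol(A^*)\le N$.

Apply Claim~\ref{claim:pnorm}(i) with $q=\beta=1$, $w_e=1/\theta$ and $\epsilon=1/(64N^5)$, and call the output $V$.
For any nonnegative vector with level sets $A_t=\{v:V_v>t\}$, the coarea formula reads
\[
F_1(V)=\int_0^\infty\bigl(\Psi(A_t)+t\,\vol(A_t)\bigr)\,dt.
\]
Let $\tau=\sqrt{\epsilon/N}$, and let $V'$ equal $\max\{V,\tau\}$ on $A^*$ and zero elsewhere.
Its level sets are $A^*$ for $t<\tau$ and $A_t\cap A^*$ for $t\ge\tau$.
By submodularity and the minimality of $A^*$,
\[
\Psi(A_t\cap A^*)\le\Psi(A_t)+\Psi(A^*)-\Psi(A_t\cup A^*)\le\Psi(A_t).
\]
Consequently,
\[
-\epsilon\le F_1(V')-F_1(V)\le-\int_0^\tau\bigl(\Psi(A_t)-\Psi(A^*)\bigr)\,dt+\frac{N\tau^2}2.
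\]
Some level set of $V$ therefore satisfies
\[
\Psi(A_t)-\Psi(A^*)\le\frac\epsilon\tau+\frac{N\tau}2=\frac3{16N^2}<\frac1j,
\]
and is an exact minimizer of $\Psi$.
A sweep over $\supp(V)$ finds it in time $\tilde O(kN)$.

\paragraph{The Quotient.}
We have $\min\Psi<0$ exactly when $\min Q<\theta$.
Also $\min Q\le Q(A_0)\le1$, so this happens at $j=4N^2$.
Binary search finds the least such $j$ with $O(\log N)$ cuts.
The corresponding minimizer $A$ has $Q(A)<\theta\le\min Q+1/(2N^2)$.
Distinct values of $Q$ differ by at least $1/N^2$, so $A$ minimizes $Q$.

\paragraph{Quality.}
The denominator of $Q(A)$ is at most $\nu\,\vol(A)$.
Since $\nu\delta\ge2$, the denominator of $Q(A')$ is at least $(\nu\delta-1)\vol(A')\ge\nu\delta\,\vol(A')/2$.
Hence
\[
\frac{|\partial A|}{\vol(A)}\le\nu\,Q(A)\le\nu\,Q(A')\le\frac2\delta\cdot\frac{|\partial A'|}{\vol(A')},
\]
which completes the proof. \qed

\end{document}
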